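\documentclass[10pt,a4paper]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\clc}{c_{\mathrm{lc}}}
\newcommand{\cf}{c_{\mathrm{flc}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}

\title{Hierarchical Lane-Level Route Planning:\\ A Square-Root Law and a Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jones, Haas-Heger and van den Berg model lane-level routing as a Markov Decision Process in which a lane change may fail, or may be forced at an extra cost. Under a monotonicity condition they solve it with one Dijkstra pass per goal. We determine how accurately one can route without such a pass, assuming the same condition and bounded degree. Given $n$ cells and a hierarchy of separators of size $k$ and logarithmic depth, we compute in $\tilde O(k^2n)$ time labels that answer any start--goal query in $O(k\log n)$ time, with an executable strategy. In units of the forced lane change cost, the strategy exceeds the optimal expected cost $g$ by $\tilde O(\min\{g^{1/2},A^{1/3}\})$. Here $A$ is the total cost of the cells in which the optimal policy may attempt a lane change on this trip. Neither exponent can be lowered, even for polylogarithmic $k$. Doing so requires labels of $n^{1/2-o(1)}$ bits and, under the Strong Exponential Time Hypothesis, almost quadratic preprocessing or almost linear query time. We also show that any admissible heuristic can focus the search, however short the cells are. To obtain error $\eps(g+1)$, the cost threshold of the usual A* region needs to grow by only $O(\sqrt{g\log(n/\eps)}+\log(n/\eps))$.
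\end{abstract}

\section{Introduction}
Suppose an autonomous truck must cross a river that has several bridges. A conventional router stores the cost to and from each bridge, and answers a query by picking the best one. Now suppose that lane changes can fail. The best bridge then depends on which lane changes succeed along the way, and the optimal policy may use each bridge with positive probability. Choosing a bridge in advance has a price. How large is that price, and can a better data structure avoid it?

We study these questions in the model of Jones, Haas-Heger and van den Berg \cite{jones}. They showed that if driving costs enough relative to forcing a lane change, a Dijkstra-like algorithm finds the optimal policy for one goal in $O(n\log n)$ time. Gaspard and Vladimirsky \cite{gv} extended this to a wider class of problems. For deterministic road networks, however, a pass over the network is considered slow, and queries are answered with hierarchies, hub labels or goal-directed search \cite{bast,cch,gppr,alt}. Jones et al.\ close by proposing hierarchies, landmarks and domain restriction for their model. They also note that their consistent heuristic degenerates as cells become short. Gaspard and Vladimirsky suggest using inconsistent heuristics with a bound on the suboptimality.

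This paper makes three contributions, all for bounded-degree lane graphs that satisfy the monotonicity condition of \cite{jones}. In this summary the forced lane change cost is the unit of cost, and $\tilde O$ hides powers of $\log n$.

Firstly, any separator hierarchy yields hub labels of the same size as in deterministic routing (Theorem~\ref{thm:labels}). The error on a trip of cost $g$ is $\tilde O(g^{1/2})$ when the hierarchy has logarithmic depth. It is also $\tilde O(A^{1/3})$, where $A$ is the total cost of the cells in which the optimal policy may attempt a lane change. If that policy keeps to one road with a bounded number of similarly priced lanes, then $A=O(g)$ and the error is $\tilde O(g^{1/3})$.

Secondly, consistency of the heuristic is unnecessary if one accepts an error $\eps(g+1)$ (Theorem~\ref{thm:search}). For any admissible heuristic, the running time is near-linear in the size of the A* region, enlarged by a square-root margin. The margin depends only logarithmically on $1/\eps$, and no lower bound on cell lengths is needed.

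Thirdly, the exponents $1/2$ and $1/3$ are optimal when separators have polylogarithmic size (Theorem~\ref{thm:lower}). At these exponents, near-linear preprocessing gives polylogarithmic query time. Below either of them, short labels do not exist. Moreover, assuming the Strong Exponential Time Hypothesis (SETH), no data structure then improves polynomially on both running Dijkstra's algorithm per query and tabulating all answers.

Hierarchical methods for Markov Decision Processes (MDPs) have a long history. Routing through landmarks appears in \cite{kaelbling} and recently in \cite{stecc}. The general error guarantees of \cite{hauskrecht,parr} use a number of local policies that is exponential in the number of exits of a region. Small treewidth has been used to speed up the solution of a single MDP \cite{asadi}. Closest to our lower bound, Chatterjee et al.\ \cite{cdhs} give a quadratic conditional lower bound for deciding almost-sure reachability of many targets. That problem is easy in a lane graph, where every outcome can be forced. Our reduction must therefore build random choices that are expensive to override.

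Several of our tools have earlier sources. The labels follow separator-based constructions for deterministic graphs \cite{cch,gppr}. Lemma~\ref{lem:sqrt} adapts Marton's entropy argument \cite{marton}, and similar square-root bounds are known for online tampering with random processes \cite{emm,lls}. Lemma~\ref{lem:cube} is inspired by the comparison of spread and second moment that Paterson et al.\ \cite{overhang} used to bound the overhang of a stack of blocks. Our pruning rule is the alternative A* that Clawson, Chacon and Vladimirsky \cite{ccv} studied for eikonal equations, and we choose its threshold by a budgeted search as in \cite{ibex}.

We first recall the model and then bound the cost of committing to an event in advance. That bound gives both the labels and the heuristic search. We finish with the lower bounds.

\section{Preliminaries}

\subsection{The Lane Graph and its Actions}
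A \emph{lane graph} has a set $\X$ of $n\ge2$ cells. Each cell $x$ has a length $\ell(x)>0$, a cost $c(x)>0$, a set of successors, and at most one neighbor on each side. The neighbor relation is symmetric, and neighbors have equal length. We assume that each cell has $O(1)$ successors and predecessors. There are three parameters $\alpha>0$, $\clc\ge0$ and $\cf>0$, and we write $p_x=1-e^{-\alpha\ell(x)}$.

For each successor $x_s$ of $x$, and each successor $x_{ns}$ of a neighbor of $x$, the following actions are available.

\textbf{Stay-in-lane actions:} move to $x_s$ at cost $c(x)$.

\textbf{Lane change actions:} with probability $p_x$, move to $x_{ns}$ at cost $c(x)+\clc$. Otherwise move to $x_s$ at cost $c(x)$. We call this action an \emph{attempt}. We discard attempts with $x_s=x_{ns}$, since staying in lane is at least as good.

\textbf{Forced lane change actions:} move to $x_{ns}$ at cost $c(x)+\clc+(1-p_x)\cf$.

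A \emph{transition} is a pair $(x,y)$ such that $y$ is a possible outcome of an action at $x$. Throughout, we assume the monotonicity condition of \cite{jones}:
\begin{equation}\label{eq:mono}
\forall x\in\X:\quad c(x)/\ell(x)\ge\alpha\cf .
\end{equation}
Since $p_x<\alpha\ell(x)$, it implies $c(x)>p_x\cf$. Running times of our algorithms count arithmetic operations.

\subsection{Restricted Costs-to-Go}
Let $R\subseteq\X$ and $v\in R$. We write $g_R(u,v)$ for the minimum expected cost of reaching $v$ from $u$ using only actions whose outcomes all lie in $R$. The start $u$ need not lie in $R$. We put $g(u,v)=g_\X(u,v)$. A \emph{strategy} may randomize and depend on the history, whereas a \emph{policy} picks one action per cell. As costs are positive, the minimum over strategies is attained by a policy \cite{bertsekas}. Concatenating strategies shows that $g$ satisfies the triangle inequality.

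The argument of \cite{jones} carries over to restricted problems.

\begin{lemma}\label{lem:mono}
Let $G=g_R(\cdot,v)$, and let $x\ne v$ have $G(x)<\infty$. Every outcome $y$ of an optimal action at $x$ has $G(y)<G(x)$. If that action is an attempt, then $\Delta=G(x_s)-G(x_{ns})-\clc$ lies in $[0,\cf]$.
\end{lemma}
\begin{proof}
The claim is clear for deterministic actions. If an attempt is allowed, then so are staying in lane and forcing the change. The three actions have expected costs-to-go $c(x)+G(x_s)$ plus $-p_x\Delta$, $0$ and $(1-p_x)\cf-\Delta$, respectively. Optimality of the first gives $0\le\Delta\le\cf$. Hence $G(x)\ge c(x)-p_x\cf+G(x_s)>G(x_s)\ge G(x_{ns})$.
\end{proof}

Consequently, the Dijkstra-like algorithm of \cite{jones} computes $g_R(\cdot,v)$ and an optimal policy. It touches only $R$ and the cells with a transition into $R$, so it takes $O(|R|\log n)$ time.

\subsection{Separator Hierarchies}
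A \emph{$(k,D)$-hierarchy} is a rooted tree whose nodes are nonempty sets of cells that partition $\X$. It has the following properties, where a node counts as its own ancestor:
\begin{itemize}
\item Each node has at most $k$ cells, and each root-to-leaf path has at most $D$ nodes.
\item For every transition, the node of one endpoint is an ancestor of the node of the other.
\end{itemize}
Such trees are produced by recursively removing balanced separators. For example, if the graph of transitions has treewidth less than $k$, there is one with $D=O(\log n)$. We assume that a hierarchy is given.

The \emph{region} $R(v)$ of a cell $v$ is the set of cells in the subtree of its node. Its \emph{hubs} $H(v)$ are the cells in the ancestors of its node. Thus $x\in R(v)$ if and only if $v\in H(x)$. We define
\[
\tau=\max_x|H(x)|\le kD,\qquad \gamma=\cf D\ln(k+1).
\]

\section{The Cost of Commitment}
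Fix cells $s\ne t$ with $g^*=g(s,t)<\infty$ and an optimal policy $\pi$ for the goal $t$. Write $g(x)=g(x,t)$. A \emph{route} is a sequence of cells that $\pi$ can produce from $s$. By Lemma~\ref{lem:mono}, $g$ strictly decreases along every route, so there are finitely many routes. Let $P$ be their distribution.

The \emph{footprint} $A=A(s,t)$ is the sum of $c(x)$ over the cells $x$ that lie on some route and at which $\pi$ makes an attempt. All our results hold for every choice of $\pi$.

We show that the vehicle can guarantee any event that is not too unlikely under $P$, at a small extra cost.

\subsection{A Square-Root Bound}
\begin{lemma}\label{lem:sqrt}
Let $E$ be a set of routes with $P(E)\ge e^{-K}$. There is a strategy whose route has distribution $Q=P(\cdot\mid E)$ and whose expected cost $J$ satisfies
\[
(J-g^*)^2\le2\cf KJ,\qquad\text{and hence}\qquad \sqrt J\le\sqrt{g^*}+\sqrt{2\cf K}.
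\]
\end{lemma}
\begin{proof}
Where $\pi$ acts deterministically, we do the same. Suppose $\pi$ makes an attempt at the current cell $x$. Let $p=p_x$, and let $q$ be the probability under $Q$ of moving to $x_{ns}$, given the cells visited so far. If $q\le p$, we attempt with probability $q/p$ and otherwise stay in lane. If $q>p$, we force the change with probability $(q-p)/(1-p)$ and otherwise attempt. In both cases we reach $x_{ns}$ with probability $q$, so the route has distribution $Q$. The expected cost of the step is
\begin{equation}\label{eq:step}
c(x)+q\clc+(q-p)^+\cf\ \ge\ \cf\max(p,q).
\end{equation}
Add the expected value of $g$ at the next cell to the left-hand side, and subtract $g(x)$. The result is $(q-p)^+\cf-(q-p)\Delta$, which lies in $[0,\cf|q-p|]$ by Lemma~\ref{lem:mono}. For the deterministic steps of $\pi$ the corresponding quantity is zero. Telescoping gives
\begin{equation}\label{eq:regret}
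0\le J-g^*\le\cf\,\E_Q\sum|q-p|,
\end{equation}
where the sum is over the cells of the route at which $\pi$ makes an attempt.

Let $\kl(q,p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. As a function of $q$, it vanishes together with its derivative at $p$, and its second derivative is at least $1/q$. Thus $\kl(q,p)\ge(q-p)^2/(2\max(p,q))$. By the chain rule for relative entropy, $\E_Q\sum\kl(q,p)=\E_Q\ln(Q/P)=-\ln P(E)$. Therefore
\begin{equation}\label{eq:entropy}
\E_Q\sum\frac{(q-p)^2}{\max(p,q)}\le2K.
\end{equation}
We conclude that
\[
(J-g^*)^2\overset{\mathrm{i}}{\le}\cf\Big(\E_Q\sum\frac{(q-p)^2}{\max(p,q)}\Big)\Big(\E_Q\sum\cf\max(p,q)\Big)\overset{\mathrm{ii}}{\le}2\cf KJ .
\]
Step (i) applies Cauchy--Schwarz to Eq.~\eqref{eq:regret}, and step (ii) uses Eqs.~\eqref{eq:entropy} and \eqref{eq:step}. The second claim follows from $\sqrt J-\sqrt{g^*}\le(J-g^*)/\sqrt J$.
\end{proof}

\subsection{A Cube-Root Bound}
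The square-root bound allows the event to depend a little on each of many lane changes. For this to happen, the position of the vehicle must record their outcomes, which takes room. We call an event \emph{local} if it consists of all routes that use only transitions from some permitted set.

\begin{lemma}\label{lem:cube}
If $E$ is local, the strategy of Lemma~\ref{lem:sqrt} satisfies $J-g^*\le(4\cf^2K^2A)^{1/3}+4\cf K$.
\end{lemma}
\begin{proof}
Let $\zeta(x)$ be the probability that $\pi$, started at $x$, uses only permitted transitions. Let $P(x,y)$ denote the transition probabilities of $\pi$. Then $Q$ is the Markov chain with $Q(x,y)=P(x,y)\zeta(y)/\zeta(x)$ on permitted transitions. In particular, $q=q_x$ depends only on the current cell. Let $m_x$ be the probability of visiting $x$ under $Q$. At cells with $m_x>0$ where $\pi$ makes an attempt, put $d_x=|q_x-p_x|$ and $\mu_x=\max(p_x,q_x)$. All sums below are over these cells. We claim that
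\begin{equation}\label{eq:two}
\sum m_x^2d_x\le K.
\end{equation}

Let $\psi=-\ln\zeta$, so that $\psi(s)\le K$ and $\psi(t)=0$. A step from $x$ to $y$ changes $\psi$ by $\ln(P(x,y)/Q(x,y))$, which has nonpositive mean under $Q$.

Run two independent vehicles with distribution $Q$, as follows. Go through the cells other than $t$ in order of decreasing $g$. When $x$ comes up, each vehicle currently at $x$ takes one step. A vehicle is at $x$ at that moment exactly when its route visits $x$. Let $\Phi$ be the smaller of the two vehicles' values of $\psi$.

If just one vehicle moves, the expected change of $\Phi$ is nonpositive, because the minimum is concave and nondecreasing in each argument. Steps at which $\pi$ is deterministic leave $\psi$ unchanged. At a cell where $\pi$ makes an attempt, both vehicles move with probability $m_x^2$. If $q\ge p$, success gives the smaller value of $\psi$, so the expected change of $\Phi$ in that event is
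\[
q(2-q)\ln\frac pq+(1-q)^2\ln\frac{1-p}{1-q}\ \le\ (2-q)(p-q)+(1-q)(q-p)=-d_x .
\]
Here we used $\ln u\le u-1$, and the second term is absent if $q=1$. The case $q<p$ follows by exchanging success and failure. Since $\Phi$ starts at most at $K$ and ends at $0$, Eq.~\eqref{eq:two} follows.

By Eq.~\eqref{eq:regret}, it remains to bound $\cf\sum m_xd_x$. Eq.~\eqref{eq:entropy} reads $\sum m_xd_x^2/\mu_x\le2K$. Cells with $q_x>2p_x$ have $\mu_x<2d_x$, so they contribute at most $4K$ to $\sum m_xd_x$. Over the other cells,
\[
\sum m_xd_x\overset{\mathrm{i}}{\le}\Big(\sum m_x^2d_x\Big)^{1/3}\Big(\sum\frac{m_xd_x^2}{\mu_x}\Big)^{1/3}\Big(\sum\mu_x\Big)^{1/3}\overset{\mathrm{ii}}{\le}\Big(K\cdot2K\cdot\frac{2A}{\cf}\Big)^{1/3}.
\]
Step (i) is H\"older's inequality. Step (ii) uses Eqs.~\eqref{eq:two} and \eqref{eq:entropy}, together with $\mu_x\le2p_x\le2c(x)/\cf$.
\end{proof}

\section{Computing Routes from Labels}

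\subsection{The Labeling Algorithm}
Deterministic hub labels store the cost from each cell to its hubs and from its hubs back to the cell. Costs \emph{to} a hub come from one backward Dijkstra pass. Costs \emph{from} a hub are harder, because each goal has its own optimal policy. Indeed, Theorem~\ref{thm:lower} shows that under SETH they cannot be computed in near-linear time. We therefore assemble them from legs that descend the hierarchy.

For each cell $v$, let $w(u,v)=g_{R(v)}(u,v)$, and let $\pi_v$ be a corresponding optimal policy. A \emph{shortcut} is a pair $(u,v)$ such that $w(u,v)<\infty$ and the node of $u$ is a proper ancestor of the node of $v$. Let $w^*(u,v)$ be the shortest-path distance in the acyclic graph of shortcuts with weights $w$. The \emph{label} of $x$ lists $w(x,v)$ and $w^*(v,x)$ for all $v\in H(x)$. A query returns
\begin{equation}\label{eq:query}
\tilde g(s,t)=\min_{v\in H(s)\cap H(t)}\big(w(s,v)+w^*(v,t)\big).
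\end{equation}
Let $v_1$ attain the minimum, and let $v_1,\dots,v_r=t$ be a shortest path of shortcuts. The vehicle follows $\pi_{v_1}$ until it reaches $v_1$, then follows $\pi_{v_2}$, and so on. Its expected cost is at most $\tilde g(s,t)$, so $\tilde g(s,t)\ge g(s,t)$.

\begin{algorithm}[t]
\caption{\textsc{BuildLabels}}\label{alg:labels}
\begin{algorithmic}[1]
\ForAll{$v\in\X$}
\State compute $w(\cdot,v)$ and $\pi_v$ by the Dijkstra-like algorithm restricted to $R(v)$
\EndFor
\ForAll{$x\in\X$, from the root downwards}
\State $w^*(v,x)\gets\infty$ for all $v\in H(x)$; $w^*(x,x)\gets0$
\ForAll{shortcuts $(u,x)$ and all $v\in H(u)$}
\State $w^*(v,x)\gets\min\{w^*(v,x),\,w^*(v,u)+w(u,x)\}$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:labels} builds the labels. Its first loop takes $O(n\tau\log n)$ time, since $\sum_v|R(v)|=\sum_x|H(x)|\le n\tau$. A shortcut $(u,v)$ requires a transition $(u,y)$ with $v\in H(y)$. Hence there are $O(n\tau)$ shortcuts, and the second loop spends $O(\tau)$ time on each.

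We list hubs from the root downwards, so a hub has the same index in every label that contains it. Eq.~\eqref{eq:query} is then a scan of a common prefix, and back pointers recover the waypoints. The action $\pi_v(x)$ is stored at $x$ under the index of $v$, and each shortcut stores its first action.

\subsection{Accuracy of the Labels}
\begin{lemma}\label{lem:error}
If $g^*=g(s,t)<\infty$, then $\tilde g(s,t)-g^*\le\min\{g^*,\ 2(\gamma g^*)^{1/2},\ 5(\gamma^2A)^{1/3}\}$.
\end{lemma}
\begin{proof}
Assume $s\ne t$. Among the nodes met by any sequence of consecutive transitions, one is an ancestor of all the others. This follows by induction on the length, and we call that node the \emph{top node}.

Given a route, let $v_1$ be its last cell in its top node. While $v_i\ne t$, consider the part of the route strictly after $v_i$, and let $v_{i+1}$ be its last cell in its own top node. We call $(v_1,\dots,v_r=t)$ the \emph{signature} of the route. The nodes of the signature strictly descend, and all are ancestors of the node of $t$. A signature thus picks at most one cell from each of at most $D$ nodes. So some signature has probability at least $e^{-K}$, where $K=D\ln(k+1)$.

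Fix this signature and put $v_0=s$. Let $E$ be the set of routes that visit $v_1,\dots,v_r$ in order and whose cells after $v_{i-1}$, up to and including $v_i$, lie in $R(v_i)$ for each $i$. Every route with our signature belongs to $E$, so $P(E)\ge e^{-K}$.

The event $E$ is local. For a transition $(x,y)$, take the index $i$ with $g(v_{i-1})\ge g(x)>g(v_i)$. Permit the transition if $y\in R(v_i)$ and either $y=v_i$ or $g(y)>g(v_i)$. Since $g$ strictly decreases along routes, the routes that use only permitted transitions are exactly those in $E$.

Take the strategy of Lemma~\ref{lem:sqrt} for $E$. Given any history up to $v_{i-1}$, it reaches $v_i$ surely, and all possible outcomes of its actions on the way lie in $R(v_i)$. The expected cost of this leg is therefore at least $w(v_{i-1},v_i)$. The legs with $i\ge2$ are shortcuts, and $v_1\in H(s)\cap H(t)$. Hence
\begin{equation}\label{eq:legs}
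\tilde g(s,t)\le\sum_i w(v_{i-1},v_i)\le J .
\end{equation}

Let $e=\tilde g(s,t)-g^*$. We first bound $e$ crudely. Any single route can be driven deterministically, by forcing its successful attempts and staying in lane at its failed ones. This adds at most $\cf$ per success. Cutting the route at its signature, as above, shows that $\tilde g(s,t)$ is at most the resulting cost. Averaging over $P$ and using $p_x\cf<c(x)$ gives
\[
e\le\cf\,\E_P\sum p_x\le\min\{g^*,A\},
\]
where the sum is over the attempts on the route.

The function $e\mapsto e^2/(g^*+e)$ is increasing. So Eq.~\eqref{eq:legs} and Lemma~\ref{lem:sqrt} give $e^2\le2\gamma(g^*+e)\le4\gamma g^*$. Finally, Lemma~\ref{lem:cube} and $e\le A$ give
\[
e\le(4\gamma^2A)^{1/3}+\min\{4\gamma,A\}\le(4^{1/3}+16^{1/3})(\gamma^2A)^{1/3}\le5(\gamma^2A)^{1/3}.\qedhere
\]
\end{proof}

We have proved our first main result.

\begin{theorem}\label{thm:labels}
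Let a bounded-degree lane graph satisfying Eq.~\eqref{eq:mono} be given with a $(k,D)$-hierarchy. Let $\tau\le kD$ be the maximum number of hubs of a cell, and let $\gamma=\cf D\ln(k+1)$. In $O(n\tau(\tau+\log n))$ time and $O(n\tau)$ space, one can assign each cell a label of $O(\tau)$ numbers with the following property. For any $s,t$ with $g=g(s,t)<\infty$, their two labels determine in $O(\tau)$ time a value $\tilde g$ with
\[
g\le\tilde g\le g+\min\big\{g,\ 2(\gamma g)^{1/2},\ 5(\gamma^2A(s,t))^{1/3}\big\}.
\]
In the same time, the data structure returns a strategy of expected cost at most $\tilde g$, whose actions can be looked up in $O(1)$ time each. If $g=\infty$, then $\tilde g=\infty$.
\end{theorem}

\paragraph{Remark: Large separators.}
Suppose each node has $O(\sqrt{|R|})$ cells, where $R$ is its region, and each child's region has at most $2|R|/3$ cells, as in planar nested dissection. Then $O(\sqrt{|R(u)|})$ shortcuts leave each cell $u$, for a total of $O(n\log n)$. Preprocessing takes $O(n^{3/2}\log n)$ time, queries take $O(\sqrt n)$ time, and $\gamma=O(\cf\log^2n)$.

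\section{Heuristics}
We now turn to queries that need high accuracy. This section does not require a hierarchy. A heuristic $h$ is \emph{admissible} if $0\le h(x)\le g(s,x)$ for all cells $x$. One example is the Euclidean distance from $s$, provided no transition costs less than its displacement. Another is the landmark bound $(g(s,v)-g(x,v))^+$, for a cell $v$ that every cell can reach.

Fix $s\ne t$ with $g^*=g(s,t)<\infty$ and a tolerance $\eps\in(0,1]$. Define
\[
\omega=\sqrt{2\cf\ln(16n/\eps^2)}.
\]

\subsection{A Self-Supporting Corridor}
We would like to discard cells whose value plus heuristic is large. The danger is a cascade: discarding one cell raises the values of others, which may then be discarded in turn. The next lemma finds a set of cells that keep each other's values low.

\begin{lemma}\label{lem:core}
There is a set $Y$ containing $s$ and $t$ such that $g_Y(s,t)\le g^*+\eps(g^*+\cf)$ and
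\[
\forall x\in Y:\quad g(s,x)+g_Y(x,t)\le(\sqrt{g^*}+\omega)^2 .
\]
\end{lemma}
\begin{proof}
Let $\eta=\eps^2/(16n)$. Start with $Y=\X$, and let $E$ always denote the set of routes contained in $Y$. Let $E_x$ be the set of routes in $E$ that visit $x$. While some $x\in Y$ has $P(E_x)<\eta$, delete it from $Y$. Each deletion lowers $P(E)$ by less than $\eta$. At the end $P(E)\ge1-n\eta\ge e^{-\eps^2/8}$, and in particular $s,t\in Y$.

Lemma~\ref{lem:sqrt} for $E$ gives $g_Y(s,t)\le(\sqrt{g^*}+\eps\sqrt{\cf}/2)^2\le g^*+\eps(g^*+\cf)$. For $x\in Y$, apply the same lemma to $E_x$ with $K=\ln(1/\eta)$. The resulting strategy surely visits $x$ and never leaves $Y$. Its cost is therefore at least $g(s,x)+g_Y(x,t)$, and it is at most $(\sqrt{g^*}+\omega)^2$.
\end{proof}

\subsection{The Pruned Search}
The procedure $\textsc{Prune}(B)$ is the backward Dijkstra-like algorithm from $t$, with two rules. An action is evaluated only once all its outcomes are closed. A cell $x$ that is not closed accepts a tentative value $u$ only if $u+h(x)\le B$. The second rule also applies to the initial value $0$ at $t$. Cells are closed in order of their tentative values alone, and are never reopened. The run \emph{succeeds} when it closes $s$, and \emph{fails} if its queue empties first.

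The value of each closed cell is the expected cost of the policy recorded on the closed cells. Thus every closed cell satisfies $h(x)+g(x,t)\le B$, and success implies $g^*\le B$.

\begin{lemma}\label{lem:prune}
If $\sqrt B\ge\sqrt{g^*}+\omega$, then $\textsc{Prune}(B)$ succeeds with a policy of cost at most $g^*+\eps(g^*+\cf)$.
\end{lemma}
\begin{proof}
Take $Y$ from Lemma~\ref{lem:core} and let $G=g_Y(\cdot,t)$. We show by induction that each closed cell $x\in Y$ has value at most $G(x)$, and that the queue is nonempty until $s$ is closed.

Let $y$ minimize $G$ among the cells of $Y$ that are not closed. If $y=t$, it was offered the value $0$. Otherwise, by Lemma~\ref{lem:mono}, all outcomes of its optimal restricted action are closed cells of $Y$. In both cases $y$ has been offered a value of at most $G(y)$. This value passes the test, since $h(y)+G(y)\le B$. So $y$ is in the queue with a value of at most $G(y)$. If the next cell $x$ to be closed lies in $Y$, its value is therefore at most $G(y)\le G(x)$.
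\end{proof}

It remains to find a suitable $B$ without knowing $g^*$.

\begin{theorem}\label{thm:search}
Consider a bounded-degree lane graph satisfying Eq.~\eqref{eq:mono}, cells $s,t$ with $g=g(s,t)<\infty$, an admissible heuristic $h$, and $\eps\in(0,1]$. With $\omega=\sqrt{2\cf\ln(16n/\eps^2)}$, let
\[
Z=\{x\in\X:\ h(x)+g(x,t)\le(\sqrt g+3\omega)^2\}.
\]
A policy from $s$ to $t$ of expected cost at most $g+\eps(g+\cf)$ can be computed with $O(|Z|\log n\log(2+g/\cf))$ operations and evaluations of $h$.
\end{theorem}
\begin{proof}
We keep a budget $b$, initially $1$. \emph{Run $j$} is $\textsc{Prune}((j\omega)^2)$, aborted if it tries to close more than $b$ cells. An aborted run neither succeeds nor fails. Each run takes $O(b\log n)$ time.

By Lemma~\ref{lem:prune}, no run with $j\ge j^*=\lceil\sqrt g/\omega\rceil+1$ fails. Regard run $0$ as failed. By doubling and then bisecting, $O(\log(2j^*))$ runs find an index $j\le j^*$ such that run $j-1$ fails and run $j$ does not. If runs $j$ and $j+1$ both succeed, we return the policy of run $j+1$. Otherwise we double $b$ and repeat.

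If run $j$ succeeds, then $\sqrt g\le j\omega$, so Lemma~\ref{lem:prune} applies to run $j+1$. This proves the error bound. Since $(j+1)\omega\le\sqrt g+3\omega$, both runs close only cells of $Z$. Once $b\ge|Z|$, neither is aborted, so both succeed. Summing over the budgets gives the running time.
\end{proof}

With $\omega=0$, the set $Z$ would be the usual A* region. The theorem raises its threshold by $6\omega\sqrt g+9\omega^2$.

\paragraph{Remark: Using the labels as a heuristic.}
By Theorem~\ref{thm:labels}, $h(x)=\big((\sqrt{\tilde g(s,x)}-\sqrt\gamma)^+\big)^2$ is admissible and takes $O(\tau)$ time to evaluate. With this choice, every $x\in Z$ satisfies $g(s,x)+g(x,t)\le(\sqrt g+3\omega+\sqrt\gamma)^2$. The running time is then governed by the number of cells that can be visited with a detour of square-root size.

\section{Lower Bounds}
In this section $\alpha=\ln2$, $\cf=1$, $\clc=0$, and every cell has cost equal to its length, so Eq.~\eqref{eq:mono} holds. Cells that have a neighbor have length $1$, so attempts succeed with probability $1/2$. All graphs are acyclic and have bounded degree. Lanes may cross by overpasses. We write $\log$ for the logarithm to base $2$.

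The \emph{width} of an ordering of the cells is the maximum number of transitions between a prefix and the remaining cells. An ordering of width $W$ yields a $(W+1,\log n+1)$-hierarchy in $O(n\log n)$ time. The root consists of the median cell and one endpoint of each transition that jumps over it, and we recurse on the remaining cells of each side.

\subsection{Switches that Resist Forcing}
A \emph{switch} is a piece of a lane graph with one entry cell and two exit cells. Each exit is given one successor outside the switch. If these successors have finite costs-to-go $a$ and $b$, we write the cost-to-go of the entry as $L+F(a,b)$, where $L$ is chosen so that $F(0,0)=0$. By the Bellman equation, $F$ is nondecreasing and $F(a+z,b+z)=F(a,b)+z$. In particular, $F(a,b)$ lies between $a$ and $b$. We call the switch \emph{$(\sigma,\eta)$-fair} if
\[
|a-b|\le\sigma\quad\Longrightarrow\quad F(a,b)\ge\frac{a+b}2-\eta .
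\]
For stakes up to $\sigma$, the vehicle can then do little better than accept a fair coin toss between the exits.

\begin{lemma}\label{lem:switch}
Fix $r\ge1$, and let $M\to\infty$ through powers of two. There is a $(\sigma,\eta)$-fair switch with $\sigma=\frac12(M/5)^r$ and $\eta=o(1/M)$. It has $L\le M^{2r+o(1)}$, at most $M^{3r+o(1)}$ cells, and an ordering of width $O(M)$.
\end{lemma}
\begin{proof}
The basic switch has four cells. The entry and its neighbor have length $1$. Their successors are the first and second exits, of lengths $3/2$ and $1$. Comparing the three actions gives $L=9/4$ and
\[
F(a,b)=\min\{a+\tfrac14,\ b+\tfrac14,\ \tfrac12(a+b)\}.
\]
This switch is $(\frac12,0)$-fair.

We amplify a $(\sigma,\eta)$-fair switch by using it for the steps of a random walk. Let $T=M^2\log^2M$ and $\lambda=\log M+2$. Create positions $(\theta,i)$ for integers $0\le\theta\le T$ and $|i|\le M$, as follows.
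\begin{itemize}
\item For $\theta\ge1$ and $|i|<M$, the position is the entry of a copy of the switch. Its first and second exits lead to $(\theta-1,i-1)$ and $(\theta-1,i+1)$.
\item For $\theta\ge1$ and $|i|=M$, it is a cell of length $L$ leading to $(\theta-1,i)$.
\item The $2M$ positions $(0,i)$ with $i<M$ are the leaves of a complete binary tree of unit cells that merge toward its root. This root is the new first exit.
\item Position $(0,M)$ is a cell of length $\lambda$, and is the new second exit.
\end{itemize}
The new entry is $(T,0)$. The cost-to-go at $(\theta,i)$ is $\theta L+\lambda+u_i^\theta$, where
\[
u^0_i=a\ \ (i<M),\qquad u^\theta_{-M}=a,\qquad u^\theta_M=b,\qquad u_i^{\theta+1}=F(u_{i-1}^\theta,u_{i+1}^\theta)\ \ (|i|<M).
\]
The new switch therefore has $L'=TL+\lambda$ and $F'(a,b)=u_0^T$.

Let $\sigma'=\sigma M/5$ and suppose $|a-b|\le\sigma'$. Put $\rho=1-1/(2M^2)$ and $\phi_i=2-i^2/M^2\in[1,2]$. We claim that
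\[
u_i^\theta\ \ge\ \underline u_i^\theta:=\frac{a+b}2+\frac{i(b-a)}{2M}-\sigma'\rho^\theta\phi_i-\theta\eta .
\]
This holds for $\theta=0$, where $\underline u_i^0\le\min(a,b)$. It also holds for $|i|=M$, where the first two terms add up to $u_i^\theta$. For $|i|<M$, we have $|\underline u_{i+1}^\theta-\underline u_{i-1}^\theta|\le\sigma'/M+4\sigma'/M=\sigma$. Hence
\[
u_i^{\theta+1}\overset{\mathrm{i}}{\ge}F(\underline u_{i-1}^\theta,\underline u_{i+1}^\theta)\overset{\mathrm{ii}}{\ge}\tfrac12(\underline u_{i-1}^\theta+\underline u_{i+1}^\theta)-\eta\overset{\mathrm{iii}}{\ge}\underline u_i^{\theta+1}.
\]
Step (i) uses induction and the monotonicity of $F$. Step (ii) is fairness. Step (iii) holds because $\frac12(\phi_{i-1}+\phi_{i+1})=\phi_i-1/M^2\le\rho\phi_i$. Taking $(\theta,i)=(T,0)$ shows that the new switch is $(\sigma',\eta')$-fair with
\[
\eta'=T\eta+2\sigma'e^{-(\log M)^2/2}.
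\]

We amplify $r$ times. The final $\eta$ decays faster than any power of $1/M$. Each round multiplies $L$ by $O(T)$ and the number of cells by $O(MT)$. To bound the width, list the rows by decreasing $\theta$, keeping each copy contiguous, and put the tree last. A prefix splits at most one copy and is crossed by $O(M)$ other transitions. So each round adds $O(M)$ to the width.
\end{proof}

\paragraph{Remark: The search margin is necessary.}
Let $s$ be the entry of this switch, and let both exits lead to $t$, so that $g(s,t)=L$. A strategy that surely takes one exit is unaffected by a penalty $\sigma$ at the other. Hence each exit $x$ has $g(s,x)+g(x,t)\ge L+\sigma/2-\eta$. With the perfect heuristic $h=g(s,\cdot)$, a pruned search therefore finds no route at all unless its threshold exceeds $g(s,t)$ by $g(s,t)^{1/2-o(1)}$.

\subsection{Optimality of the Exponents}
The Orthogonal Vectors problem asks, given $\mathbf y^1,\dots,\mathbf y^N,\mathbf z^1,\dots,\mathbf z^N\in\{0,1\}^M$, whether $\langle\mathbf y^i,\mathbf z^l\rangle=0$ for some $i$ and $l$. SETH implies that for $M=\Theta(\log^2N)$ and every $\delta>0$, no word RAM algorithm solves it in $O(N^{2-\delta})$ time \cite{ipz,williams}.

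\begin{theorem}\label{thm:lower}
Fix $\delta\in(0,1/3)$ and $C\ge0$. Call an estimate of $g=g(s,t)$ \emph{accurate} if its error is at most
\[
(\log n)^C\big(1+g^{1/2-\delta}+A(s,t)^{1/3-\delta}\big).
\]
Consider acyclic bounded-degree lane graphs with $\cf=1$ that satisfy Eq.~\eqref{eq:mono} and are given with a $(k,D)$-hierarchy, where $k=O(\log^2n)$ and $D=O(\log n)$. The implied constants may depend on $\delta$ and $C$.
\begin{enumerate}
\item[(a)] Under SETH, no word RAM algorithm preprocesses all such graphs in $O(n^{2-\delta})$ time and then returns accurate estimates in $O(n^{1-\delta})$ time per query. This holds even if $s$ is known in advance.
\item[(b)] Unconditionally, any scheme that computes accurate estimates from labels of $s$ and $t$ alone needs labels of $n^{1/2-o(1)}$ bits on an infinite family of such graphs.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take an Orthogonal Vectors instance, padded so that $M$ is a power of two. Use the switch of Lemma~\ref{lem:switch} with $r=\lceil(C+1)/\delta\rceil$. We build a lane graph from four parts, with no neighbor relations outside the switches.
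\begin{itemize}
\item A \emph{feeder} lane has $N$ cells of length $1/N$. Its first cell is $s$.
\item There are $2M$ \emph{collector} lanes, indexed by $(j,\beta)\in\{1,\dots,M\}\times\{0,1\}$. Each has $2N$ cells of length $1/N$.
\item Feeder cell $i$ also leads to \emph{tester} $i$, a complete binary tree of $M-1$ switches. The $j$th of its $M$ exits leads to cell $i$ of collector $(j,y_j^i)$.
\item For each $l$, cell $N+l$ of collector $(j,\beta)$ also leads to a \emph{ramp} cell of length $1+\sigma\beta z_j^l$. These $2M$ ramps are the leaves of a complete binary merging tree whose other cells have length $1$. Its root is the goal $t_l$.
\end{itemize}
The graph has $n=N(\log N)^{O(1)}$ cells. For each $i$, list feeder cell $i$, then tester $i$ with each switch contiguous, then cell $i$ of all collectors. After that, for each $l$, list cell $N+l$ of all collectors and the tree of $t_l$. This ordering has width $O(M)$, which gives the required hierarchy.

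Every trip from $s$ to $t_l$ covers a distance $(N+l+1)/N$ on the feeder and the collectors, whichever tester it uses. Hence
\[
g(s,t_l)=\Lambda_l+\min_i\Psi_{il},\qquad \Lambda_l=\frac{N+l+1}N+L\log M+\log(2M),
\]
where $\Psi_{il}$ is obtained by applying $F$ along a complete binary tree to the inputs $\sigma y_j^iz_j^l$. If $\langle\mathbf y^i,\mathbf z^l\rangle=0$, then $\Psi_{il}=0$. Otherwise, as all intermediate values lie in $[0,\sigma]$, fairness gives
\[
\Psi_{il}\ge\sigma/M-\eta\log M=\Omega(M^{r-1}).
\]

On the other hand, $g(s,t_l)\le\Lambda_l+\sigma\le M^{2r+o(1)}$. A policy started at $s$ enters only one tester, and each cell with a neighbor has cost $1$. So $A(s,t_l)\le M^{3r+1+o(1)}$. Since $\log n\le M$ for large $N$, an accurate estimate has error at most
\[
M^{C+o(1)}\big(M^{r-2r\delta}+M^{r+1/3-3r\delta}\big)\le M^{r-5/3+o(1)}.
\]
It therefore reveals whether $\mathbf z^l$ is orthogonal to some $\mathbf y^i$. Preprocessing and $N$ queries would solve the instance in $N^{2-\delta}(\log N)^{O(1)}$ time, contradicting SETH.

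(b) With $M=\Theta(\log^2N)$ as before, fix distinct nonzero vectors $\mathbf z^1,\dots,\mathbf z^N$ with equally many ones. Then $\mathbf 1-\mathbf z^{l'}$ is orthogonal to $\mathbf z^l$ exactly when $l'=l$, and $\mathbf 1$ is orthogonal to none of them.

Use the same construction with $N^2$ testers. The feeder now has $N^2$ cells and each collector has $N^2+N$ cells, all of length $1/N^2$. Cut the feeder into $N$ separate lanes of $N$ cells each, with first cells $s_1,\dots,s_N$. Given an $N\times N$ Boolean matrix, let tester $l$ of lane $i$ encode $\mathbf1-\mathbf z^l$ if entry $(i,l)$ is one, and $\mathbf1$ otherwise.

The calculation in (a) shows that an accurate estimate of $g(s_i,t_l)$ reveals entry $(i,l)$. Thus $2N$ labels determine an arbitrary matrix of $N^2$ bits. For some matrix, one of them has $\Omega(N)$ bits, while $n=N^2(\log N)^{O(1)}$.
\end{proof}

The contrast with Theorem~\ref{thm:labels} does not come from the machine model. All lengths in these graphs are rationals of $O(\log n)$ bits. Rounding each tentative value up to a multiple of $n^{-2}$ raises the values of a Dijkstra pass by at most $1/n$, by induction over the closed cells. So on the same graphs, Algorithm~\ref{alg:labels} attains the exponents $1/2$ and $1/3$ on a word RAM, with near-linear preprocessing and labels of polylogarithmically many bits.

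\section{Discussion}
Forced lane changes were introduced in \cite{jones} to keep expected costs finite. They also make hierarchical routing possible, because they let the vehicle commit to waypoints cheaply. The price of commitment is at most about the square root of the trip cost, and at most about the cube root of the footprint. With polylogarithmic separators and assuming SETH, no data structure with polynomially faster preprocessing and queries than the trivial ones lowers either exponent.

The upper bounds use Eq.~\eqref{eq:mono} only through $c(x)>p_x\cf$. The success rate may therefore vary from cell to cell, as long as this inequality holds.

Our bounds are worst-case bounds, and we have not measured the errors on real maps. The hard instances use overpasses and slowly growing separators, so they do not exclude better exponents for planar networks or for a fixed $k$. We have not constructed the consistent heuristic that Jones et al.\ asked for. Theorem~\ref{thm:search} removes the need for one when an arbitrarily small error is acceptable. Finally, a change in traffic currently requires rebuilding the labels, and we do not know whether the same accuracy can be maintained with sublinear update time.

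\end{document}
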